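# Sharp convergence rates for the data-augmented Gibbs sampler for the generalized inverse Gaussian

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized inverse Gaussian distribution $\mathrm{GIG}(p,a,b)$ can be simulated with a Gibbs sampler, due to Peña and Jauch, that needs only gamma and inverse Gaussian draws. In their experiments, its effective sample size was about one third of the chain length. This article asks where that fraction comes from and when it can be trusted. With $q=|p+1/2|$ and $R=\sqrt{p^2+ab}$, we show that the convergence rate is $q/(q+R+\theta)$ for some $\theta\in[-1,2]$. If $p<-1/2$, the fraction always exceeds one third and each iteration at least halves the relative entropy. Both constants are optimal. If $p>-1/2$, no entropy contraction holds uniformly in $a$ and $b$. We find the worst-case rate in closed form for $-1/2<p\le 0$. The spectral gap closes only as $R\to0$, where it is asymptotic to $\pi^2p^2/8+\pi^4/(2\log^2(ab))$.

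## 1 Introduction

For $p\in\mathbb R$ and $a,b>0$, the distribution $\mathrm{GIG}(p,a,b)$ has density proportional to
$$x^{p-1}\exp\{-(ax+b/x)/2\},\qquad x>0.$$
The case $p=-1/2$ is the inverse Gaussian, and the reciprocal of a $\mathrm{GIG}(p,a,b)$ variable is $\mathrm{GIG}(-p,b,a)$. Jørgensen (1982) is the standard reference. Devroye (2014) and Hörmann and Leydold (2014) give rejection samplers.

Peña and Jauch (2024) wrote the GIG as a mixture of inverse Gaussians and obtained a Gibbs sampler, intended to replace exact GIG draws inside Markov chain Monte Carlo (MCMC) algorithms. With $q=|p+1/2|$, it alternates between
$$
\begin{aligned}
Y\mid X&\sim\mathrm{Gamma}(q,X), & X\mid Y&\sim \mathrm{GIG}(-1/2,\,a+2Y,\,b) &&\text{if }p<-1/2,\\
Y\mid X&\sim\mathrm{Gamma}(q,1/X), & X\mid Y&\sim \mathrm{GIG}(-1/2,\,a,\,b+2Y) &&\text{if }p>-1/2.
\end{aligned}
$$
Their convergence result is geometric ergodicity at fixed parameter values. They also measured an effective sample size (ESS) of $0.339$ per iteration, and saw little change when they varied the experiment.

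This article explains that number by studying the convergence rate as a function of all three parameters. Uniformity matters here, because $a$ and $b$ usually change at every iteration of the surrounding algorithm. The two cases of the sampler turn out to behave very differently, although taking reciprocals often allows either one to be used.

We know of no earlier quantitative bound for this sampler. Sahu and Roberts (1999) relate Gibbs rates to the fraction of missing information through a Gaussian approximation, and Proposition 1 makes that relation nonasymptotic for the GIG. Andrieu et al. (2018) and Qin et al. (2023) bound the cost of replacing an exact conditional draw by a Markov step, given a uniform spectral gap for the step. Proposition 2 supplies that gap. Awadelkarim et al. (2026) prove geometric ergodicity for latent models whose GIG conditionals are drawn exactly.

All proofs are in the Appendix, where the techniques we borrow are credited.

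### 1.1 Notation

Gamma distributions are parametrized by shape and rate, and $G_k$ is a $\mathrm{Gamma}(k,1)$ variable independent of everything else. We write $K_\mu$ for the modified Bessel function of the second kind and $\psi'$ for the trigamma function. Throughout,
$$q=|p+1/2|,\qquad R=\sqrt{p^2+ab}.$$

Let $\Pi=\mathrm{GIG}(p,a,b)$ and let $P$ be the transition kernel of the $X$-chain. It is self-adjoint and positive semidefinite on $L^2(\Pi)$ (Liu et al., 1994). The *rate* $\rho=\rho(p,a,b)$ is its norm on mean-zero functions, and $1-\rho$ is the spectral gap. At $p=-1/2$ the draws are independent and $\rho=0$.

The ESS per iteration, $\mathrm{eff}(f)$, is the variance of $f$ divided by the asymptotic variance of its ergodic averages. Its infimum over nonconstant $f\in L^2(\Pi)$ is $(1-\rho)/(1+\rho)$.

With $D$ denoting relative entropy, $\eta$ is the smallest constant such that $D(\mu P\,\|\,\Pi)\le\eta\,D(\mu\,\|\,\Pi)$ for all initial laws $\mu$.

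## 2 Convergence rate and effective sample size

We first give a formula that holds for all parameters and identifies the rate when $R$ is large. We then refine it for $p<-1/2$, for $-1/2<p\le0$, and for $R$ near zero.

**Proposition 1.** *For all $p\ne-1/2$ and $a,b>0$,*
$$\rho=\frac{q}{q+R+\theta}\qquad\text{for some }\theta=\theta(p,ab)\in[-1,2].$$
*As $R\to\infty$, both $\mathrm{eff}(X)$ and $\inf_f\mathrm{eff}(f)$ equal $R/(R+2q)+o(1)$.*

To interpret the formula, note that $R$ is the curvature of the negative log-density of $\log X$ at its mode, while $q$ is the Fisher information about $\log X$ carried by $Y$. When $|p|$ is large and $ab$ is small compared with $p^2$, the two are nearly equal. The rate is then close to $1/2$ and the ESS per iteration is close to $1/3$. For $p<-1/2$, the sampler never does worse.

**Proposition 2.** *If $p<-1/2$, then*
$$\rho\le\frac{q}{q+\sqrt{q^2+ab}}<\frac12 .$$
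*In particular, $\mathrm{eff}(f)>1/3$ for every nonconstant $f\in L^2(\Pi)$.*

By Proposition 1, the ratio of $\rho$ to this bound tends to one as $R\to\infty$. The constants $1/2$ and $1/3$ are approached as $p\to-\infty$ with $ab$ fixed.

For $p>-1/2$, define
$$r(p)=\frac{\Gamma\big((1+p)/2\big)^2}{\sqrt\pi\;\Gamma(p+1/2)}.$$

**Proposition 3.** *If $-1/2<p\le0$, then*
$$\sup_{a,b}\rho(p,a,b)=\lim_{ab\to0}\rho(p,a,b)=r(p).$$
*If $p>0$, then $\sup_{a,b}\rho(p,a,b)>\sup_{a,b}\rho(-p,a,b)$.*

The function $r$ increases from $0$ to $1$ on $(-1/2,0]$. For instance, $r(-1/4)\approx0.87$, which corresponds to an ESS per iteration of about $0.07$. The second statement gives a rule for choosing between the two cases: if $p>0$, the worst-case rate improves when the sampler is run on $1/X$.

**Proposition 4.** *For every $\delta>0$, the spectral gap is bounded away from zero on $\{R\ge\delta\}$. As $R\to0$,*
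$$1-\rho\sim\frac{\pi^2}{2}\left(\frac{p^2}{4}+\frac{\pi^2}{\log^2(ab)}\right).$$

No relation between $p$ and $ab$ is assumed in this limit. Intuitively, $\log X$ performs a random walk with step variance $\pi^2/2$ and a small drift, on an interval of length about $|\log(ab)|$.

A positive spectral gap implies geometric ergodicity (Roberts and Rosenthal, 1997), so Proposition 4 also gives an independent proof of that property. This is useful for $p>-1/2$, where the drift calculation of Peña and Jauch (2024) bounds an unbounded quadratic by a constant.

## 3 Entropy contraction and use within a larger algorithm

The rate $\rho$ measures efficiency at stationarity. Relative entropy also measures how fast the chain recovers from a poor starting value, and it separates the two cases of the sampler exactly at $p=-1/2$.

**Proposition 5.** *If $p<-1/2$, then $\eta\le1/2$ for all $a,b$, and $\eta\to1/2$ as $p\to-\infty$ with $a,b$ fixed. If $p>-1/2$ is fixed, then $\eta\to1$ as $ab\to0$.*

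Now consider a posterior distribution for $(\xi,x_1,\dots,x_n)$ under which the $x_i$ are independent $\mathrm{GIG}(p_i,a_i,b_i)$ given $\xi$. The parameters may depend on $\xi$. By the *exact chain* we mean either a random-scan Gibbs sampler that has $x=(x_1,\dots,x_n)$ as a block, or the $x$-chain of the Gibbs sampler that alternates between $\xi$ and $x$. The *augmented chain* replaces each GIG draw by one step of the data-augmented sampler, applied to $1/x_i$ when $p_i>0$.

**Proposition 6.** *Suppose that $|p_i|\ge1/2$ for all $i$ and $\xi$, and that the exact chain has a positive spectral gap. Then the gap of the augmented chain is at least half as large. For every nonconstant square-integrable function $f$ of the state,*
$$\mathrm{eff}_{\rm aug}(f)\ \ge\ \frac{\mathrm{eff}_{\rm exact}(f)}{2+\mathrm{eff}_{\rm exact}(f)}\ \ge\ \frac13\,\mathrm{eff}_{\rm exact}(f).$$

These bounds do not depend on $n$, the model, or the data. Proposition 1 shows that the constants are already optimal when $n=1$ and $\xi$ is absent.

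**Example.** *Peña and Jauch (2024) consider $100$ normal observations with unknown mean and a $\mathrm{GIG}(3/4,1,1)$ prior on the variance $\sigma^2$. The full conditional of $\sigma^2$ has $p=-49.25$, $a=1$, and $b\approx100$. At these values, $R/(R+2q)\approx0.340$. They report an ESS per iteration of $0.981$ for the exact chain, and inserting this estimate in Proposition 6 gives the lower bound $0.329$. Their measured value for the augmented chain is $0.339$.*

## 4 Conclusions

The ESS of one third arises because, for large $|p|$, the auxiliary variable carries as much information about $\log X$ as the target does. It is a guarantee whenever $|p|\ge1/2$ and the sampler is run with negative order. For $|p|<1/2$ the guarantee can fail, and near $p=ab=0$ a rejection sampler is preferable. Outside $[-1/2,0]$ we have only bounds on $\sup_{a,b}\rho$, and it would be interesting to find its exact value there.

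## A Appendix

Section A.1 puts the two cases of the sampler in a common form and proves two lemmas. Section A.2 proves the propositions.

### A.1 Reparametrization of the sampler

Let $c=ab/4$ and define
$$(V,W,\nu)=\begin{cases}(b/(2X),\ bY/2,\ -p)&\text{if }p<-1/2,\\ (aX/2,\ aY/2,\ p)&\text{if }p>-1/2.\end{cases}$$
This change of variables does not affect $\rho$ or $\eta$, and we keep the symbols $P$ and $\Pi$.

At stationarity, $V$ has density proportional to $v^{\nu-1}e^{-v-c/v}$ and $W=VG_q$. Given $W=w$, the density of $V$ is proportional to
$$v^{\nu-q-1}e^{-v-u^2/v},\qquad u=\sqrt{c+w}.$$
Here $\nu-q=1/2$ in the first case and $\nu-q=-1/2$ in the second. Expectations refer to this joint law unless stated otherwise.

Put $Ah(v)=\mathbb E\,h(vG_q)$ and $Bf(w)=\mathbb E[f(V)\mid W=w]$, so that $P=AB$. Both operators map nondecreasing functions to nondecreasing functions. For $B$, this holds because the conditional densities have a monotone likelihood ratio.

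Since $A$ and $B$ are adjoint, $\rho=\sup_h\mathrm{Var}\,Ah(V)/\mathrm{Var}\,h(W)$. Equivalently,
$$\frac{1-\rho}{\rho}=\inf_h\frac{\mathcal E(h)}{\mathrm{Var}\,Ah(V)},\qquad \mathcal E(h)=\mathbb E\,\mathrm{Var}(h(W)\mid V).\tag{1}$$
The infimum is over square-integrable $h$ with $Ah$ nonconstant. By density, it may be restricted to bounded $h$.

The variable $Z=\log V$ has density proportional to $e^{-U}$, where
$$U(z)=e^z+ce^{-z}-\nu z.$$
We write $\|f\|^2=\mathbb Ef(Z)^2$. If $z_0$ is the minimizer of the convex function $U$, then
$$U(z_0+y)-U(z_0)=\frac{R+\nu}{2}(e^y-1-y)+\frac{R-\nu}{2}(e^{-y}-1+y).\tag{2}$$

We also need the conditional moments of $V$. For $\mu>-1/2$, a classical integral (Watson, 1944, §7.3) reads
$$\frac{K_\mu(2u)}{K_{1/2}(2u)}=\mathbb E\left(1+\frac{G_{\mu+1/2}}{4u}\right)^{\mu-1/2}.$$
For $\varphi(v)=v^s$ we have $B\varphi=u^sK_{\nu-q+s}(2u)/K_{\nu-q}(2u)$. Since $K_{-\mu}=K_\mu$,
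$$B\varphi(w)=\begin{cases}\mathbb E\,(u+G_{1+s}/4)^s&\text{if }p<-1/2,\ s>0,\\ u^{2s}\,\mathbb E\,(u+G_{1-s}/4)^{-s}&\text{if }p>-1/2,\ 0<s<1.\end{cases}\tag{3}$$

The first lemma is the Bhattacharyya expansion of the variance for the gamma family (Blight and Rao, 1974). Write $(q)_n=q(q+1)\cdots(q+n-1)$.

**Lemma 1.** *Let $h$ be bounded and $f(z)=Ah(e^z)$. Then $f$ is smooth. With $f_1=f'$ and $f_{n+1}=f_n'-nf_n$,*
$$\mathcal E(h)=\sum_{n\ge1}\frac{\|f_n\|^2}{n!\,(q)_n}.$$
*Moreover, $\sum_{n\ge1}(n-1)!^2/(n!\,(q)_n)=\psi'(q)$.*

*Proof.* The density of $(1+t)G_q$ with respect to the law of $G_q$ is
$$(1+t)^{-q}e^{gt/(1+t)}=\sum_{n\ge0}(-t)^n\ell_n(g),$$
where the $\ell_n$ are the Laguerre polynomials of index $q-1$. They form a complete orthogonal system with $\mathbb E\,\ell_n(G_q)^2=(q)_n/n!$, so the series converges in $L^2$ for $|t|<1$. Comparing Taylor coefficients of $Ah(v(1+t))$ gives
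$$f_n(\log v)=v^n(Ah)^{(n)}(v)=(-1)^n\,n!\;\mathbb E[h(vG_q)\ell_n(G_q)].$$
By Parseval's identity, $\mathrm{Var}\,h(vG_q)=\sum_{n\ge1}f_n(\log v)^2/(n!\,(q)_n)$. Averaging over $v$ proves the first claim.

The same calculation applies to $h=\log$, for which $|f_n|=(n-1)!$ and the variance is $\psi'(q)$. ∎

The second lemma is a monotone form of the standard bound on the spectral radius by a Wasserstein contraction coefficient (see Ollivier, 2009).

**Lemma 2.** *Let $\varphi(v)=v^s$ with $s>0$. If $(B\varphi)'\le C\varphi'$, then $\rho\le C\,\mathbb E\,G_q^s$.*

*Proof.* Put $\kappa=C\,\mathbb EG_q^s$. The function $\kappa\varphi-P\varphi=A(C\varphi-B\varphi)$ is nondecreasing.

If $f$ is smooth with compact support in $(0,\infty)$, then $M\varphi\pm f$ are nondecreasing for some $M$. By induction, so are $M\kappa^n\varphi\pm P^nf$. Hence
$$|P^nf(v)-P^nf(v')|\le M\kappa^n|\varphi(v)-\varphi(v')|,$$
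and $\mathrm{Var}\,P^nf(V)\le M^2\kappa^{2n}\,\mathrm{Var}\,\varphi(V)$. The spectral measure of $f-\mathbb Ef(V)$ is therefore supported in $[0,\kappa]$. Such functions are dense among the mean-zero functions in $L^2(\Pi)$. ∎

### A.2 Proofs of Propositions

**Proof of Proposition 1.** We show that $R-1\le q(1-\rho)/\rho\le R+2$.

*Lower bound.* We combine the Cramér–Rao term of Lemma 1 with a Poincaré inequality. Bounds of the same shape are known for Gaussian augmentations (Chen et al., 2022), and the choice of $t$ below corresponds to an exponential test function in the method of Chen and Wang (1997).

We may assume $R>1$. Let $t=\nu/R\in(-1,1)$. For smooth compactly supported $f$, integration by parts gives
$$\|f''-U'f'\|^2=\mathbb E[f''^2+U''f'^2]=\|f''+tf'\|^2+\mathbb E[(U''-tU'-t^2)f'^2].$$
By the inequality of arithmetic and geometric means,
$$U''-tU'=(1-t)e^z+(1+t)ce^{-z}+t\nu\ \ge\ \sqrt{ab(1-t^2)}+t\nu=R.$$
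Thus $\|f''-U'f'\|^2\ge(R-1)\|f'\|^2$. This is the integrated criterion for the Poincaré inequality $\|f'\|^2\ge(R-1)\mathrm{Var}f(Z)$ (Bakry et al., 2014, §4.8). For $f(z)=Ah(e^z)$, Lemma 1 gives $q\,\mathcal E(h)\ge\|f'\|^2$, and the lower bound follows from (1).

*Upper bound.* Taking $h(w)=w$ in (1) gives $q(1-\rho)/\rho\le\mathbb EV^2/\mathrm{Var}\,V$. Let $\mathcal I=\mathbb EU''(Z)$. Integration by parts yields
$$\mathbb EU'=0,\qquad \mathbb EU'^2=\mathcal I,\qquad \mathbb E[VU']=\mathbb EV.$$
By the Cauchy–Schwarz inequality, $(\mathbb EV)^2\le\mathcal I\,\mathrm{Var}\,V$. Since $U''^2=(U'+\nu)^2+ab$, we also have $\mathcal I^2\le\mathcal I+R^2$, so $\mathcal I\le R+1$. Therefore $\mathbb EV^2/\mathrm{Var}\,V\le R+2$.

*Effective sample size.* The claim about $\inf_f\mathrm{eff}(f)$ is now immediate. Let $\gamma=\mathrm{Var}\,\mathbb E[X\mid W]/\mathrm{Var}\,X$ be the lag-one autocorrelation of $X$. Jensen's inequality for the spectral measure gives $\mathrm{eff}(X)\le(1-\gamma)/(1+\gamma)$. Because $\mathbb E[W\mid V]=qV$,
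$$\gamma\ge\mathrm{Corr}(X,W)^2=\mathrm{Corr}(X,V)^2\,\frac{q^2\,\mathrm{Var}\,V}{\mathrm{Var}\,W}\ge\mathrm{Corr}(X,V)^2\,\frac{q}{q+R+2}.$$
It remains to check that $\mathrm{Corr}(X,V)^2\to1$.

By (2), the convex functions $U(z_0+y/\sqrt R)-U(z_0)$ converge to $y^2/2$ as $R\to\infty$. So $\sqrt R\,(Z-z_0)$ converges to a standard normal variable, with uniformly exponential tails. Consequently, $\sqrt R\,(e^{\pm(Z-z_0)}-1)$ differs from $\pm\sqrt R\,(Z-z_0)$ by $o(1)$ in $L^2$. Since $X$ is a multiple of $e^{Z}$ or $e^{-Z}$, the claim follows. ∎

**Proof of Proposition 2.** Let $v_*$ be the positive root of $v^2=c+qv$, and set
$$\lambda=\frac{q}{2v_*}=\frac{q}{q+\sqrt{q^2+ab}},\qquad s=\frac{1-2\lambda}{1-\lambda}\in(0,1).$$
This choice of $s$ satisfies $\lambda(2-s)=1-s$. Differentiating (3) gives
$$(B\varphi)'(w)=\frac{s}{2u}\,\mathbb E\,(u+G_{1+s}/4)^{s-1}\le\frac s2\,(c+w)^{s/2-1}.\tag{4}$$
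By the weighted inequality of arithmetic and geometric means,
$$\frac{c+w}{v_*^2}=(1-2\lambda)+2\lambda\,\frac{w}{qv_*}\ge\Big(\frac{w}{qv_*}\Big)^{2\lambda}.$$
Substituting in (4),
$$(B\varphi)'(w)\le\frac s2\,v_*^{s-2}\Big(\frac{w}{qv_*}\Big)^{s-1}=\lambda q^{-s}\varphi'(w).$$
Lemma 2 and Jensen's inequality give $\rho\le\lambda q^{-s}\,\mathbb EG_q^s\le\lambda$. ∎

**Proof of Proposition 3.** The case $p=0$ follows from Proposition 4, whose proof does not use this one. Let $p>-1/2$ be nonzero and put $s=-p/2$. Then $q+s=1/2-s=(1+p)/2$ and $q+2s=1/2$.

*Upper bound for $p<0$.* Here $0<s<1/4$. By (3), $B\varphi(w)$ is $(c+w)^s$ times a decreasing function of $w$. By the duplication formula, that function is at most
$$\mathbb E(G_{1-s}/4)^{-s}=\frac{4^s\,\Gamma(1-2s)}{\Gamma(1-s)}=\frac{\Gamma(1/2-s)}{\sqrt\pi}=:C.$$
Hence $(B\varphi)'\le Cs(c+w)^{s-1}\le C\varphi'$. Lemma 2 gives $\rho\le C\,\Gamma(q+s)/\Gamma(q)=r(p)$.

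*Lower bound for either sign of $p$.* Take $h(w)=w^s$ and put $\omega=\sqrt{ab}$. Since $\mathbb EV^k=c^{k/2}K_{p+k}(\omega)/K_p(\omega)$,
$$\rho\ge\frac{\mathrm{Var}\,Ah(V)}{\mathbb E\,h(W)^2}=\frac{(\mathbb EG_q^s)^2}{\mathbb EG_q^{2s}}\cdot\frac{\mathrm{Var}\,V^s}{\mathbb EV^{2s}}=r(p)\left(1-\frac{K_{p/2}(\omega)^2}{K_p(\omega)K_0(\omega)}\right).$$
As $\omega\to0$, the ratio $K_{p/2}^2/K_p$ stays bounded and $K_0\to\infty$. So $\liminf_{ab\to0}\rho\ge r(p)$, which completes the proof of the first statement.

*Comparison of $p$ and $-p$.* For $0<p<1/2$,
$$\log r(\pm p)=-\int_0^{p/2}\!\!\int_0^{p/2}\psi'\big(1/2\pm(x+y)\big)\,dx\,dy .$$
Since $\psi'$ is strictly decreasing, $r(p)>r(-p)$.

For $p\ge1/2$, take $h=\log$ in (1). As $ab\to0$, dominated convergence gives
$$\frac{\rho}{1-\rho}\ge\frac{\mathrm{Var}\,Z}{\psi'(q)}\to\frac{\psi'(p)}{\psi'(p+1/2)}>1.$$
The supremum at $p$ therefore exceeds $1/2$, while the supremum at $-p$ is at most $1/2$. ∎

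**Proof of Proposition 4.** *Away from $R=0$.* If $R\ge2$, Proposition 1 and $q\le R+1/2$ give $(1-\rho)/\rho\ge2/5$.

If $\delta\le R\le2$, the right side of (2) lies between $\delta(|y|-1)$ and $2e^{|y|}$. So $\mathrm{Var}\,Z$ is bounded in terms of $\delta$. Every log-concave law on the line satisfies $\mathrm{Var}f(Z)\le12\,\mathrm{Var}(Z)\,\|f'\|^2$ (Bobkov, 1999). Lemma 1 and (1) then give $(1-\rho)/\rho\ge1/(12q\,\mathrm{Var}\,Z)$, where $q\le5/2$.

*Notation for $R\to0$.* Now $\nu=p\to0$, $q\to1/2$, and $L=\log(1/c)\sim|\log(ab)|\to\infty$. Write
$$e^{-U(z)}=e^{pz}m(z),\qquad m(z)=\exp(-e^z-e^{-L-z}),\qquad\Lambda=\frac{p^2}{4}+\frac{\pi^2}{L^2}.$$
It suffices to show that the infimum in (1) is asymptotic to $\psi'(1/2)\Lambda=\pi^2\Lambda/2$.

Normalizing constants cancel in (1). For the rest of this proof we therefore use $\|f\|^2=\int f^2e^{-U}dz$ and $\mathrm{Var}f=\inf_{k\in\mathbb R}\|f-k\|^2$, with $\mathcal E$ scaled in the same way.

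*Upper bound on the infimum.* Let $s=-p/2+i\pi/L$, so that $|s|^2=\Lambda$. Take
$$h(w)=\mathrm{Im}\,\frac{w^s}{s\,\mathbb EG_q^s},\qquad f(z)=Ah(e^z)=\mathrm{Im}\,\frac{e^{sz}}{s}.$$
Since $s\to0$ and $q\to1/2$, the $L^2$ distance between $(G_q^s-1)/(s\,\mathbb EG_q^s)$ and $\log G_q$ tends to zero. Hence, uniformly in $z$,
$$\mathrm{Var}\,h(e^zG_q)=e^{-pz}\left\{\frac{\pi^2}{2}\sin^2(\pi z/L)+o(1)\right\}.$$
The function $\Delta=m-\mathbf 1_{[-L,0]}$ satisfies $\int|\Delta|=O(1)$ and $|\Delta|\le e^2m$. The first property gives $\mathcal E(h)=(\pi^2/2+o(1))L/2$.

Next, $(e^{pz}f')'=-\Lambda e^{pz}f$, and $f'=e^{-pz/2}\sin(\pi z/L)$ vanishes at $-L$ and $0$. Therefore
$$\int_{-L}^0fe^{pz}dz=0,\qquad\int_{-L}^0f^2e^{pz}dz=\frac{L}{2\Lambda}.$$
Since $f^2e^{pz}\le1/\Lambda$ everywhere, we obtain $\|f\|^2=(L/2+O(1))/\Lambda$. By the Cauchy–Schwarz inequality,
$$\Big(\int fe^{-U}\Big)^2=\Big(\int fe^{pz}\Delta\Big)^2\le O(1/\Lambda)\int e^{-U}.$$
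So $\mathrm{Var}f=(L/2+O(1))/\Lambda$, and $\mathcal E(h)/\mathrm{Var}f\sim\pi^2\Lambda/2$.

*Lower bound on the infimum.* Let $h$ be bounded with $\mathcal E(h)=1$, and let $f$ and $f_n$ be as in Lemma 1. Then $\|f_n\|^2\le n!\,(q)_n$. All estimates below are uniform in $h$.

Fix integers $N,M\ge1$ and let $J=[-L+2M,-2M]$. Let $\chi$ equal $1$ on $J$, vanish outside $[-L+M,-M]$, and be linear in between. On its support, both $|\chi'|$ and $|U'|$ are at most $\beta=|p|+1/M$. For $g=\chi f_n$, integration by parts gives
$$\int g\,(ng-g')\,e^{-U}=\int(n-U'/2)\,g^2e^{-U}\ge(n-\beta)\|g\|^2.$$
Since $g'-ng=\chi f_{n+1}+\chi'f_n$, it follows that
$$\|\chi f_{n+1}\|\ge n\|\chi f_n\|-2\beta\|f_n\|.$$
By induction, $(n-1)!\,\|\chi f'\|\le\|f_n\|+C_N\beta$ for $n\le N$. Squaring and summing with the weights of Lemma 1,
$$\|\chi f'\|^2\sum_{n=1}^N\frac{(n-1)!^2}{n!\,(q)_n}\le1+C_N'\beta,$$
where $C_N$ and $C_N'$ depend only on $N$.

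At $q=1/2$ the full series equals $\pi^2/2$. Also, $m\ge\exp(-2e^{-2M})$ on $J$. Given $\varepsilon>0$, we can thus choose $N$ and then $M$ so that, for all small $R$,
$$\int_Jf'^2e^{pz}dz\le\frac{2}{\pi^2}+\varepsilon.$$
Subtract a constant from $h$ so that $\int_Jfe^{pz}dz=0$. The smallest nonzero Neumann eigenvalue of $-d^2/dz^2-p\,d/dz$ on $J$ is $p^2/4+\pi^2/|J|^2\ge\Lambda$. Hence
$$\int_Jf^2e^{-U}dz\le\int_Jf^2e^{pz}dz\le\frac{2/\pi^2+\varepsilon}{\Lambda}.\tag{5}$$

It remains to bound the integral outside $J$. The function $F=fe^{pz/2}$ satisfies $\int_JF^2=O(1/\Lambda)$ and $\int_JF'^2=O(1)$, so
$$\sup_JF^2\le\frac1{|J|}\int_JF^2+2\Big(\int_JF^2\int_JF'^2\Big)^{1/2}=O(\Lambda^{-1/2}).$$
For $z>z_1=-2M$, we have $f(z)^2\le2f(z_1)^2+2\|f'\|^2\int_{z_1}^ze^{U}$. Since $\|f'\|^2\le q$,
$$\int_{z_1}^\infty f^2e^{-U}\le2F(z_1)^2\int_{z_1}^\infty e^{p(z-z_1)}m(z)\,dz+2q\int_{z_1}^\infty\!\!\int_y^\infty e^{U(y)-U(z)}\,dz\,dy.$$
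On this half-line, $U'(z)\ge e^z-2$ for small $R$, so both integrals on the right are bounded in terms of $M$. The left half-line is handled by the reflection $z\mapsto-L-z$, $p\mapsto-p$.

The contribution from outside $J$ is thus $O(\Lambda^{-1/2})=o(1/\Lambda)$. Together with (5), this gives $\mathrm{Var}f\le(2/\pi^2+\varepsilon+o(1))/\Lambda$. Letting $\varepsilon\to0$ completes the proof. ∎

**Proof of Proposition 5.** *Case $p<-1/2$: upper bound.* We use the idea of Caputo et al. (2024), who derive entropy contraction on finite spaces from Lipschitz bounds for a kernel and its adjoint; see also Caputo and Salez (2024). We iterate their fixed-point equation, so no optimizer needs to exist.

Let $\mathrm{Lip}$ denote the Lipschitz constant for the metric $|\log v-\log v'|$. Inequality (4) holds for every $s\in(0,1)$ and shows that $w^{s/2}-B\varphi(w)$ is nondecreasing. Dividing by $s$ and letting $s\to0$, we find that $\frac12\log-B\log$ is nondecreasing. Since $B$ preserves monotonicity and $A$ is a convolution on the logarithmic scale,
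$$\mathrm{Lip}(Bf)\le\tfrac12\mathrm{Lip}(f),\qquad\mathrm{Lip}(\log Ae^{g})\le\mathrm{Lip}(g).$$

Fix $\kappa>1/2$. For bounded Lipschitz $f$, define
$$\Phi(f)=\kappa\log\mathbb Ee^{Bf(W)/\kappa}-\log\mathbb Ee^{f(V)},\qquad Tf=\log Ae^{Bf/\kappa}.$$
We claim that $\Phi(f)\le\Phi(Tf)$. Neither side changes when a constant is added to $f$, so assume that $k=e^{Bf/\kappa}$ has mean one. Then $e^{Tf}=Ak$ also has mean one. Two applications of Jensen's inequality give
$$\Phi(Tf)=\kappa\log\mathbb E\big[k\,e^{B(Tf-f)/\kappa}\big]\ge\mathbb E[k\,B(Tf-f)]=\mathbb E[e^{Tf}(Tf-f)]\ge-\log\mathbb Ee^f=\Phi(f).$$

Let $g_n=T^nf-T^nf(1)$. Then $|g_n(V)|\le(2\kappa)^{-n}\mathrm{Lip}(f)\,|Z|$, and $Z$ has all exponential moments. Hence
$$\Phi(f)\le\Phi(g_n)\le\kappa\log\mathbb Ee^{g_n(V)/\kappa}-\log\mathbb Ee^{g_n(V)}\to0,$$
so $\Phi(f)\le0$.

Now let $\mu$ be any initial law. The variational formula for relative entropy and the data processing inequality give
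$$\int f\,d(\mu P)=\int Bf\,d(\mu A)\le\kappa D(\mu A\,\|\,\Pi A)+\kappa\log\mathbb Ee^{Bf/\kappa}\le\kappa D(\mu\,\|\,\Pi)+\log\mathbb Ee^f.$$
Subtracting $\log\mathbb Ee^f$ and taking the supremum over bounded Lipschitz $f$ yields $D(\mu P\,\|\,\Pi)\le\kappa D(\mu\,\|\,\Pi)$. Finally, let $\kappa\downarrow1/2$.

*Case $p<-1/2$: sharpness.* Fix $c$ and a small $\delta>0$, and let $\nu\to\infty$. The density of $\Pi$ with respect to the law of $G_\nu$ is $e^{-c/v}/\mathbb Ee^{-c/G_\nu}$, and the denominator tends to one. If $\mu$ is the law of $\delta G_\nu$, then
$$D(\mu\,\|\,\Pi)=\nu(\delta-1-\log\delta)+o(1)\le\nu\log(1/\delta)+o(1).$$
Let $V_1\sim\mu P$. By (3) with $s=1$,
$$\mathbb EV_1\le\tfrac12+\sqrt{c+\delta\nu q}=\nu(\sqrt\delta+o(1)).$$
Under $\Pi$, we have $\mathbb EV^{1-\nu}\le(1+o(1))/\Gamma(\nu)$. Apply the variational formula with test function $(1-\nu)\log v$, followed by Jensen's inequality and Stirling's formula:
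$$D(\mu P\,\|\,\Pi)\ge(1-\nu)\log\mathbb EV_1+\log\Gamma(\nu)+o(1)\ge\nu\left\{\tfrac12\log(1/\delta)-1+o(1)\right\}.$$
So $\liminf\eta\ge1/2-1/\log(1/\delta)$, and we let $\delta\to0$.

*Case $p>-1/2$.* Fix $p$ and let $L=\log(1/c)\to\infty$. Put $H=pL/2+\log\int e^{-U}$. Since $e^{-U(z)}\ge e^{pz-2}$ on $[-L,0]$, we have $H\ge\log L-2\to\infty$. Let $\mu$ make $\log V$ uniform on $[-L/2,\,-L/2+1]$. Then $D(\mu\,\|\,\Pi)=H+O(1)$.

Run one iteration from $\mu$, producing $W$ and then $V_1$. Given $W$, the variable $Q=(c+W)/V_1$ has density proportional to $t^{-1/2}e^{-t-u^2/t}$. It has mean $u+1/2$ and is stochastically larger than $G_{1/2}$, so $\mathbb E|\log Q|=O(1)$. Also,
$$\log V_1+L/2=\log\big(\sqrt c+e^{L/2}W\big)-\log Q,$$
and $e^{L/2}W$ lies between $G_q$ and $eG_q$. Hence $\mathbb E|\log V_1+L/2|=O(1)$.

A bounded first absolute moment bounds differential entropy from above. Using $U(z)\ge-pz$, we conclude that $D(\mu P\,\|\,\Pi)\ge H-O(1)$. Since $\eta\le1$ always, $\eta\to1$. ∎

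**Proof of Proposition 6.** We apply the comparison of Dirichlet forms used by Andrieu et al. (2018) and Qin et al. (2023).

Given $\xi$, the augmented update of $x$ is a product of reversible kernels. Its norm on mean-zero functions is the largest of their rates, which is at most $1/2$ by Proposition 2. Its Dirichlet form is therefore at least half the conditional variance. The conditional variance is the Dirichlet form of the exact update.

Integrating over $\xi$, and adding the unchanged terms in the random-scan case, gives
$$I-P_{\rm aug}\succeq\tfrac12(I-P_{\rm exact}).$$
This proves the claim about the gap. It also gives $(I-P_{\rm aug})^{-1}\preceq2(I-P_{\rm exact})^{-1}$ on mean-zero functions.

For a reversible kernel $P$ and a function $f$ with mean zero and unit variance, $1/\mathrm{eff}(f)=2\langle f,(I-P)^{-1}f\rangle-1$. Hence
$$\frac1{\mathrm{eff}_{\rm aug}(f)}\le\frac2{\mathrm{eff}_{\rm exact}(f)}+1.$$
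Finally, $P_{\rm exact}$ is positive semidefinite, so $\mathrm{eff}_{\rm exact}(f)\le1$. This gives the last inequality. ∎
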